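\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\bP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Mixture Proportion Estimation under Conditional Independence:\\ Minimax Rates beyond Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture proportions can be estimated without irreducibility if, in one class, two features are independent given a third. The existing $\sqrt n$ guarantee uses the true conditional means given the third feature. We determine what is possible when the two conditional distributions are known only up to errors $\eps_1$ and $\eps_2$, with no smoothness in the conditioning feature. Let $\eps=\eps_1\eps_2$. We prove that the $\sqrt n$ rate requires $\eps=O(n^{-1/2})$. Above this threshold, the doubly robust rate $\eps$ need not be optimal. We characterize when it is, in terms of the dependence between the features in the \emph{other} class. When that dependence is unknown and rough, with exponents $0<b<a\le1/2$, the minimax rate is
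\[
n^{-1/2}+\eps\,(n\eps^2)^{-\frac{a-b}{2a}}+\eps\,(n\eps)^{-\frac{a-b}{1+a+b}}.
\]
This rate tends to zero even for $\eps=1$, where nothing is fitted and the conditioning feature may be unobserved. Its last term is the price of learning the moment function from the data.
\end{abstract}

\section{INTRODUCTION}

In mixture proportion estimation (MPE), one observes samples from $U=\theta P+(1-\theta)N$ and $U'=\theta'P+(1-\theta')N$ and seeks the unknown weights. Some assumption on the class distributions $P$ and $N$ is needed, and the classical one is irreducibility \citep{bls}. \citet{hnk} replaced it by class-specific multivariate conditional independence (MCI): in one class, $X_1$ and $X_2$ are independent given $X_S$, while the other class is unrestricted. They showed that a moment estimator built from scalar functions $g_1(X_1)$ and $g_2(X_2)$ is $\sqrt n$-consistent. Their theorem uses the true conditional means given $X_S$, and they leave the best choice of $g_1,g_2$ open. \citet{khy} treat more components, under independence without conditioning. We know of no published minimax lower bound for MPE under MCI.

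In practice, the conditional distributions given $X_S$ come from a pilot fit. If its errors are $\eps_1$ and $\eps_2$, the usual argument for orthogonal moments \citep{dml} gives the doubly robust rate $n^{-1/2}+\eps_1\eps_2$. In the structure-agnostic framework of \citet{bkw}, where only such error bounds are assumed, this rate is optimal for the expected conditional covariance and for many other functionals \citep{js}. Refinements for partial linear models use independent non-Gaussian noise \citep{jms}, or separate a learner's approximation error from its stochastic error \citep{gycf,hs}. The MCI moment is an expected conditional covariance, so one may expect the doubly robust rate to be optimal for MPE as well.

We show that the answer depends on the unrestricted class. Under MCI, pilot errors contribute an average of rank-one functions of $(X_1,X_2)$. If the dependence in the other class is spread over many directions, such an average can imitate only a small part of it. Our contributions are the following.
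\begin{itemize}
\item For every bounded density of $(X_1,X_2)$ under $U$ with nonzero interaction, we determine the minimax risk up to constants when this density is known (Theorem~\ref{thm:known}). The condition $\eps_1\eps_2=O(n^{-1/2})$ is always necessary for the $\sqrt n$ rate. The doubly robust rate is optimal exactly when a certain norm of the density is finite (Corollary~\ref{cor:dr}).
\item For classes of unknown rough densities, we give an explicit estimator and a matching lower bound, with no logarithmic gap (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is our main result. The rate has three regimes, and in two of them it is polynomially faster than the doubly robust rate.
\item We show that the gain occurs in a simple example, where the density jumps when the two features come within a fixed distance (Theorem~\ref{thm:ball}).
\end{itemize}

The closest earlier idea that we know comes from panel regression. \citet{awz} estimate the coefficient of a high-rank regressor in the presence of a nuisance matrix of bounded nuclear norm. They use weights of small spectral norm and the theory of minimax linear estimation \citep{donoho}. Our estimator for a known density is an analogue of theirs. In our problem the nuisance class is not convex, and the counterpart of their observed regressor must be learned, which creates the third regime. Hiding a mixture in a rapidly varying conditioning variable is a known device \citep{sp,bkw}, which we adapt in Lemma~\ref{lem:hide}.

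\section{PROBLEM SETTING}

Let $X_1,X_2\in\cX:=[0,1]^d$ with $d\ge1$, and let $X_S\in[0,1]$. Our upper bounds hold for any range of $X_S$. We observe independent samples of size $n\ge2$ from $U$ and $U'$, where $\theta>\theta'$. Eliminating $P$ gives
\begin{equation}\label{eq:model}
U'=\kappa U+(1-\kappa)N,\qquad \kappa:=\theta'/\theta\in[0,1).
\end{equation}
We estimate $\kappa$. In the positive-unlabeled case $\theta=1$, it is the class prior. In general, it determines the coefficient $\alpha_-=-\kappa/(1-\kappa)$ that \citet{hnk} estimate when $N$ satisfies MCI. The case where $P$ satisfies MCI is symmetric.

\begin{asmp}\label{asmp:mci}
Under $N$, the features $X_1$ and $X_2$ are independent given $X_S$. For $\tau\in\{1,2\}$, the density of $X_\tau$ given $X_S=s$ is $1+\delta_\tau(\cdot,s)$.
\end{asmp}

The functions $\delta_\tau$ are the pilot errors. Indeed, suppose that we are given fixed, positive pilot conditional densities. We replace $X_\tau$ by its \citet{ros} transform given $X_S$, which makes the pilot uniform and preserves MCI. Then $1+\delta_\tau$ is the likelihood ratio of the truth to the pilot. All conditions below refer to the transformed features.

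Fix $\eps_1,\eps_2\in(0,1]$ and $B\ge4$, and put $\eps:=\eps_1\eps_2$. We consider two classes of distributions $N$ satisfying Assumption~\ref{asmp:mci}:
\begin{align*}
\cN_\infty:&\quad |\delta_\tau|\le\eps_\tau\ \text{ for }\tau=1,2;\\
\cN_2:&\quad E_N\|\delta_\tau(\cdot,X_S)\|_2^2\le\eps_\tau^2\ \text{ for }\tau=1,2,\ \text{ and $(X_1,X_2)$ has density at most $B$}.
\end{align*}
Then $\cN_\infty\subset\cN_2$. For $\eps_1=\eps_2=1$, membership in $\cN_\infty$ only says that the conditional densities are at most $2$, so no pilot is involved.

Let $u$ be the density of $(X_1,X_2)$ under $U$. We assume $u\le B$ and put no condition on the law of $X_S$ under $U$. For a set $\cU$ of such densities, the minimax risk is
\[
\cR_n(\cU,\cN):=\inf_{\hat\kappa}\ \sup_{U:\,u\in\cU}\ \sup_{N\in\cN}\ \sup_{\kappa\in[0,1)}E|\hat\kappa-\kappa|.
\]
The infimum is over all estimators, including those that use $X_S$.

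Let $\cH$ be the subspace of functions in $L^2(\cX^2)$ whose integral over either argument vanishes. We write
\[
u(x_1,x_2)=1+m_1(x_1)+m_2(x_2)+r(x_1,x_2),\qquad \textstyle\int m_\tau=0,\quad r\in\cH,
\]
and call $r$ the \emph{interaction} of $U$. With $(f\otimes g)(x_1,x_2):=f(x_1)g(x_2)$, the cut norm and the operator norm are
\[
\|G\|_\square:=\sup_{|f|,|g|\le1}\langle G,f\otimes g\rangle,\qquad
\|G\|_\op:=\sup_{\|f\|_2,\|g\|_2\le1}\langle G,f\otimes g\rangle .
\]
They satisfy $\|G\|_\square\le\|G\|_\op\le\|G\|_2$. Constants hidden in $\lesssim$ and $\asymp$ never depend on $n$, $\eps_1$ or $\eps_2$. All proofs are in the appendix.

\section{MIXTURE PROPORTION ESTIMATION WITH KNOWN INTERACTION}\label{sec:known}

In this section the estimator knows $u$. This isolates the effect of the pilot errors, and the lower bounds remain valid when $u$ is unknown. Every $G\in\cH$ gives an approximate moment condition.

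\begin{lem}\label{lem:moment}
For $G\in\cH$, we have $E_{U'}[G]=\kappa\langle G,r\rangle+(1-\kappa)E_N[G]$. Moreover, $|E_N[G]|\le\eps\|G\|_\square$ for $N\in\cN_\infty$, and $|E_N[G]|\le\eps\|G\|_\op$ for $N\in\cN_2$.
\end{lem}

If $\langle G,r\rangle=1$, the sample mean $\hat\kappa_G:=E_{\hat U'}[G]$ therefore satisfies
\begin{equation}\label{eq:linear}
E|\hat\kappa_G-\kappa|\le\eps\|G\|_\square+\sqrt{B/n}\,\|G\|_2
\end{equation}
on $\cN_\infty$. The same bound holds on $\cN_2$ with $\|G\|_\op$ in place of $\|G\|_\square$.

The MCI moment of \citet{hnk}, with the pilot plugged in, corresponds to $G=g_1\otimes g_2$ with centered $g_1,g_2$. No choice of these two functions improves on the doubly robust rate. To see this, note that $1=\langle G,u\rangle\le B\|g_1\|_1\|g_2\|_1$. The errors $\delta_\tau=\eps_\tau(\operatorname{sign}g_\tau-\int\operatorname{sign}g_\tau)/2$ then give a bias of at least $\eps/(4B)$ at $\kappa=0$. We therefore allow $G$ of any rank and define
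\[
\rho_n(u):=\inf\bigl\{\eps\|G\|_\square+n^{-1/2}\|G\|_2:\ G\in\cH,\ \langle G,r\rangle=1\bigr\}.
\]

For the converse, let $\cC$ be the convex hull of the functions $f\otimes g$ with $|f|,|g|\le1$ and $\int f=\int g=0$. In all lower bounds, we identify a density on $\cX^2$ with the law under which $X_S$ is uniform and independent of $(X_1,X_2)$. The next lemma shows that MCI distributions can imitate any small multiple of an element of $\cC$.

\begin{lem}\label{lem:hide}
Let $w=1+z_1(x_1)+z_2(x_2)+A$, where $\int z_\tau=0$, $|z_\tau|\le\eps_\tau/4$ and $A\in(\eps/8)\,\cC$. For every $n$ there is a random $N\in\cN_\infty$ such that $\TV(E[N^{\otimes n}],w^{\otimes n})\le1/4$.
\end{lem}

\begin{thm}[Minimax risk for a known density]\label{thm:known}
Suppose that $u\le B$ and $\|r\|_2\ge\ell>0$. There is $c>0$, depending only on $B$ and $\ell$, such that
\[
c\,\rho_n(u)\le\cR_n(\{u\},\cN_\infty)\le\sqrt B\,\rho_n(u).
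\]
\end{thm}

The behavior of $\rho_n(u)$ is governed by the dual norm
\[
\gamma(u):=\sup\{\langle G,r\rangle:\ G\in\cH,\ \|G\|_\square\le1\}.
\]

\begin{cor}[When double robustness is optimal]\label{cor:dr}
Fix $u\le B$ with $r\ne0$, let $\eps_1,\eps_2$ depend on $n$, and write $\cR_n=\cR_n(\{u\},\cN_\infty)$.

(i) $\cR_n=O(n^{-1/2})$ if and only if $\eps=O(n^{-1/2})$.

(ii) If $\gamma(u)<\infty$, then $\cR_n\asymp n^{-1/2}+\eps$.

(iii) If $\gamma(u)=\infty$ and $\sqrt n\,\eps\to\infty$, then $\cR_n=o(\eps)$.
\end{cor}

Part (i) shows how accurate the pilot must be if it is to replace the true conditional means in Theorem~2 of \citet{hnk}. Part (ii) covers densities with absolutely summable Fourier coefficients, and mixtures of products of uniformly bounded densities. When $u$ is a product, both classes in our lower bound satisfy MCI.

Part (iii) applies whenever the singular values of $r$ are not summable, because $\|G\|_\square\le\|G\|_\op$. By Lemma~\ref{lem:moment}, the class $N$ contributes at most $\eps$ to $\gamma(u)$. Hence $\gamma(u)=\infty$ is a property of the unrestricted class $P$.

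\section{MIXTURE PROPORTION ESTIMATION WITH UNKNOWN INTERACTION}\label{sec:unknown}

We now learn the moment function from the $U$-sample. Let $h$ be the product of $d$ Haar functions $1_{[0,1/2)}-1_{[1/2,1)}$, which is a checkerboard on the unit cube. At level $j\ge0$ there are $k_j:=2^{jd}$ dyadic cubes $I$. Let $h_I$ be the copy of $h$ rescaled to $I$, with values $\pm1$ on $I$. Define
\[
\psi_j(x):=\bigl(\sqrt{k_j}\,h_I(x)\bigr)_I\in\mathbb R^{k_j},\qquad R_j:=E_U[\psi_j(X_1)\psi_j(X_2)^T].
\]
The coordinates of the maps $\psi_j$ are centered, and they are orthonormal within and across levels.

\begin{asmp}\label{asmp:rough}
For given $0<b<a\le1/2$, $\ell,L>0$ and $j_0\ge0$, we have $u\le B$ and
\[
\|R_j\|_F\ge\ell\,k_j^{-b},\qquad \|R_j\|_\op\le L\,k_j^{-a}\|R_j\|_F\qquad\text{for all }j\ge j_0.
\]
\end{asmp}

We denote this class by $\cU_{a,b}$. The first condition says that the interaction is no smoother than order $bd$. The second says that its level-$j$ part is spread over at least $k_j^{2a}/L^2$ directions. The assumption concerns only the observable distribution $U$. If $a<b$, the same conditions admit densities with $\gamma(u)<\infty$ (Appendix~\ref{app:lower}), and the doubly robust rate cannot be improved.

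Split the $U$-sample into halves, and let $\tilde R_j$ and $\hat R_j$ be the means of $\psi_j(X_1)\psi_j(X_2)^T$ over them. Let $\hat R'_j$ be its mean over the $U'$-sample. Our estimator is
\[
\hat\kappa_j:=\frac{\langle\tilde R_j,\hat R_j'\rangle}{\langle\tilde R_j,\hat R_j\rangle},
\]
clipped to $[0,1]$ and set to $0$ if the denominator vanishes. It has the form of a split-sample instrumental variables estimator \citep{ak}. Define
\begin{align*}
k_*&:=\min\bigl\{(n\eps^2)^{\frac1{2a}},\ (n\eps)^{\frac1{1+a+b}}\bigr\},\\
\varphi_n&:=n^{-1/2}+\eps\,(n\eps^2)^{-\frac{a-b}{2a}}+\eps\,(n\eps)^{-\frac{a-b}{1+a+b}} .
\end{align*}
In the next two theorems, constants depend only on $a,b,d,\ell,L,j_0$ and $B$.

\begin{thm}[Risk of $\hat\kappa_j$]\label{thm:upper}
For $u\in\cU_{a,b}$, $N\in\cN_2$ and $j\ge j_0$,
\begin{equation}\label{eq:upper}
E|\hat\kappa_j-\kappa|\lesssim\eps\,k_j^{b-a}+\frac{k_j^b}{\sqrt n}+\frac{k_j^{1+2b}}{n}.
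\end{equation}
For the smallest $j\ge j_0$ with $k_j\ge k_*$, the right-hand side is $O(\varphi_n)$.
\end{thm}

\begin{thm}[Minimax lower bound]\label{thm:lower}
Let $\ell\le(1-2^{-db})/2$ and $L\ge L_0$, where $L_0$ is an absolute constant. Then $\cR_n(\cU_{a,b},\cN_\infty)\gtrsim\varphi_n$. Consequently, for all $n\ge2$ and $\eps_1,\eps_2\in(0,1]$,
\[
\cR_n(\cU_{a,b},\cN_\infty)\asymp\cR_n(\cU_{a,b},\cN_2)\asymp\varphi_n .
\]
\end{thm}

Table~\ref{tab:rates} lists the regimes. If $u\in\cU_{a,b}$ is known, we can use $G=\psi_j(x_1)^TR_j\psi_j(x_2)/\|R_j\|_F^2$ in \eqref{eq:linear}, which gives \eqref{eq:upper} without its last term. The third regime is thus caused by learning $G$.

\begin{table}[h]\centering
\caption{Minimax rates over $\cU_{a,b}$, where $\bar\eps:=n^{-\frac12+\frac{a}{2+2b}}$.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}\toprule
Pilot error & Doubly robust rate & Minimax rate\\\midrule
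$\eps\le n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$n^{-1/2}\le\eps\le\bar\eps$ & $\eps$ & $\eps\,(n\eps^2)^{-(a-b)/(2a)}$\\
$\bar\eps\le\eps\le1$ & $\eps$ & $\eps\,(n\eps)^{-(a-b)/(1+a+b)}$\\\bottomrule
\end{tabular}
\end{table}

For $\eps=1$, the rate is $n^{-(a-b)/(1+a+b)}$, and it improves as the interaction becomes rougher. The estimator then never reads $X_S$, whereas the lower bound allows $X_S$ to be observed. The choice $k_j\asymp\sqrt n$ gives consistency without knowledge of $a$, $b$ or $\eps$.

The lower bound uses two mechanisms. The levels with $k_j\le k_*$ are imitated by an MCI distribution through Lemma~\ref{lem:hide}. The finer levels have random signs. Their presence can be detectable in the $U$-sample, so we cannot compare both hypotheses with a model that lacks them. Instead, we condition on the $U$-sample and bound what it reveals about the signs, one level at a time.

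\section{EXAMPLE}\label{sec:example}

Suppose that the two features of a positive instance tend to be close, as for matched records. View $\cX$ as a torus, let $V\le1/2$ be the volume of a ball of radius $1/4$, and set
\[
u_\circ(x_1,x_2):=1-V+1\{\operatorname{dist}(x_1,x_2)\le1/4\}.
\]
This density lies in $[1/2,2]$. Hence irreducibility fails in both directions when, for instance, $P=u_\circ$ and $N$ is uniform.

\begin{thm}[Rates for a proximity interaction]\label{thm:ball}
Let $d\ge2$. Then $u_\circ\in\cU_{1/2,\,1/(2d)}$ for some $\ell,L,j_0$ depending on $d$. For both $\cN=\cN_\infty$ and $\cN=\cN_2$,
\[
\cR_n(\{u_\circ\},\cN)\asymp n^{-1/2}+\eps^{1/d}\,n^{-\frac{d-1}{2d}} .
\]
\end{thm}

Take $\eps=1$, so that the negative features may be confounded by any hidden variable that keeps their conditional densities at most $2$. Every $\hat\kappa_G$ with $G$ of rank one then has constant worst-case bias. If $u_\circ$ is known, the optimal rate is $n^{-(d-1)/(2d)}$. If it is unknown, $\hat\kappa_j$ attains $n^{-(d-1)/(3d+1)}$, which is optimal over the class $\cU_{1/2,\,1/(2d)}$. For $d=2$ these rates are $n^{-1/4}$ and $n^{-1/7}$, and both exponents improve with the dimension.

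\section{CONCLUSIONS AND DISCUSSIONS}

We have determined how far MPE under MCI can be improved when the conditional distributions are known only approximately. The product condition for the $\sqrt n$ rate cannot be weakened. When it fails, moment functions of growing rank can still reduce the error by a polynomial factor, and we have found the optimal factor for both known and unknown interactions.

The results have three limitations. The gain requires a rough interaction, and Corollary~\ref{cor:dr}(ii) shows that it disappears for sufficiently smooth ones. Our pilot errors concern conditional densities, which asks more than errors in two conditional means. Finally, the optimal level depends on $a$, $b$ and $\eps$, and we have not determined the cost of adapting to them.

\begin{thebibliography}{99}\small
\bibitem[Angrist and Krueger(1995)]{ak} Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business \& Economic Statistics}, 13(2).
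\bibitem[Armstrong et al.(2022)]{awz} Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Blanchard et al.(2010)]{bls} Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. \emph{Journal of Machine Learning Research}, 11.
\bibitem[Chernozhukov et al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21(1).
\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1).
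\bibitem[Gu et al.(2026)]{gycf} Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Hirose et al.(2026)]{hnk} Hirose, Y., Narahara, A., and Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. \emph{AISTATS}. arXiv:2604.07191.
\bibitem[Hu and Simchi-Levi(2026)]{hs} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Ingster and Suslina(2003)]{is} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jin et al.(2025)]{jms} Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv preprint.
\bibitem[Jin and Syrgkanis(2025)]{js} Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
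\bibitem[Kanamori et al.(2026)]{khy} Kanamori, T., Hirose, Y., and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
\bibitem[Rosenblatt(1952)]{ros} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23(3).
\bibitem[Shah and Peters(2020)]{sp} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48(3).
\bibitem[Stein(1993)]{stein} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{MIXTURE PROPORTION ESTIMATION WITH KNOWN INTERACTION}

\subsection{Tools for the lower bounds}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the bounds $\KL\le\log(1+\chi^2)\le\chi^2$. For densities $p$ and $p_0$, they give
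\begin{equation}\label{eq:tv}
\TV(p^{\otimes n},p_0^{\otimes n})^2\le\frac n2\int\frac{(p-p_0)^2}{p_0}.
\end{equation}
The set $\cC$ is convex and symmetric. Hence $s\cC+s'\cC=(s+s')\cC$ for $s,s'\ge0$, and $s\cC$ increases with $s$. All our constructions have $\theta=1$.

\begin{lem}\label{lem:test}
Consider two priors on $(U,N)$, used with $\kappa=0$ and $\kappa=t\in(0,1)$ respectively. Suppose that each gives probability at least $0.9$ to $\{u\in\cU,\ N\in\cN\}$, and that the two laws of the data are within total variation $1/2$. Then $\cR_n(\cU,\cN)\ge t/14$.
\end{lem}

\begin{proof}
Let $\hat\kappa$ have maximal risk $\cR$. By Markov's inequality, the test $1\{\hat\kappa>t/2\}$ errs with probability at most $2\cR/t+0.1$ under each prior. The two error probabilities sum to at least $1/2$, so $\cR\ge0.075\,t$.
\end{proof}

Fix any $u\le B$, let $N$ be uniform, and take $t=(2Bn)^{-1/2}$. The two densities of $U'$ are $1$ and $1+t(u-1)$, and $\|u-1\|_2^2\le B$. Thus \eqref{eq:tv} and Lemma~\ref{lem:test} give
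\begin{equation}\label{eq:param}
\cR_n(\{u\},\cN_\infty)\ge\frac1{14\sqrt{2Bn}}.
\end{equation}

The boundary value $\kappa=0$ is only a convenience. Given samples of size $2n$, keep $n$ observations from each. Replace each retained $U'$-observation, with probability $\kappa_0$, by an unused $U$-observation. This yields the model with the same $(U,N)$ and proportion $\kappa_0+(1-\kappa_0)\kappa$. Our lower bounds therefore also hold, up to constants, on $\kappa\ge\kappa_0$ for any fixed $\kappa_0<1$.

\subsection{Proofs for Section~\ref{sec:known}}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Since $G\in\cH$, we have $E_U[G]=\langle G,r\rangle$, and the identity follows from \eqref{eq:model}. For the same reason, Assumption~\ref{asmp:mci} gives
\[
E_N[G]=E_N\bigl\langle G,\ \delta_1(\cdot,X_S)\otimes\delta_2(\cdot,X_S)\bigr\rangle .
\]
The first bound follows from the definition of the cut norm. The second follows from the definition of the operator norm and the Cauchy--Schwarz inequality.
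\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We have $z_1\otimes z_2\in(\eps/16)\cC$. Hence $A-z_1\otimes z_2=(\eps/4)E[f\otimes g]$ for a random pair $(f,g)$ of centered functions bounded by $1$, which takes finitely many values. After multiplying both functions by the same independent random sign, we may assume $E[f]=E[g]=0$. Put
\[
\delta_1=z_1+\eps_1f/2,\qquad\delta_2=z_2+\eps_2g/2 .
\]
Then $|\delta_\tau|\le\eps_\tau$, each $1+\delta_\tau$ is a density, and $E[(1+\delta_1)\otimes(1+\delta_2)]=w$.

Divide $[0,1]$ into $4n^2$ equal intervals and assign an independent copy of $(\delta_1,\delta_2)$ to each. With $X_S$ uniform, this defines a random $N\in\cN_\infty$. Condition on the $n$ values of $X_S$. If they lie in distinct intervals, the pairs $(X_1,X_2)$ are independent with density $w$ under $E[N^{\otimes n}]$. The complementary event has probability at most $1/4$.
\end{proof}

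\begin{proof}[Proof of Theorem~\ref{thm:known}]
Under $U'$, the density of $(X_1,X_2)$ is at most $B$. Together with Lemma~\ref{lem:moment}, this proves \eqref{eq:linear} and the upper bound.

Write $\rho=\rho_n(u)$. The choice $G=r/\|r\|_2^2$ shows that $\rho\le(\eps+n^{-1/2})/\ell$. If $\eps\le n^{-1/2}$, the lower bound follows from \eqref{eq:param}. We may therefore assume $\rho\le2\eps/\ell$.

Let $\mathcal K$ be the closure in $\cH$ of the convex set $4\eps\cC+\{D\in\cH:\|D\|_2\le n^{-1/2}\}$. For $G\in\cH$, replacing $f$ and $g$ by $(f-\int f)/2$ and $(g-\int g)/2$ divides $\langle G,f\otimes g\rangle$ by $4$. Therefore
\[
\sup_{F\in\mathcal K}\langle G,F\rangle\ge\eps\|G\|_\square+n^{-1/2}\|G\|_2\ge\langle G,\rho r\rangle\qquad\text{for all }G\in\cH .
\]
The separation theorem gives $\rho r\in\mathcal K$. Hence $\rho r=A+D$ with $A\in4\eps\cC$ and $\|D\|_2\le2n^{-1/2}$.

Put $c_1=\min\{1/32,\ell/(8B)\}$, $t=c_1\rho$ and $w=1+tm_1+tm_2+c_1A$. Then $|tm_\tau|\le tB\le\eps/4\le\eps_\tau/4$ and $c_1A\in(\eps/8)\cC$. In particular, $t<1$ and $w\ge3/8$.

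Take $U=u$ under both hypotheses. With $\kappa=0$, use the random $N$ that Lemma~\ref{lem:hide} provides for $w$. With $\kappa=t$, let $N$ be uniform, so that $U'$ has density $1+t(u-1)=w+c_1D$. By \eqref{eq:tv},
\[
\TV\bigl((w+c_1D)^{\otimes n},w^{\otimes n}\bigr)^2\le16c_1^2/3<1/16 .
\]
The two laws of the data are thus within total variation $1/2$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dr}]
By Theorem~\ref{thm:known}, it suffices to study $\rho_n(u)$. We have already shown that $\rho_n(u)\lesssim\eps+n^{-1/2}$.

(i) The linear span of $\cC$ is dense in $\cH$. Given $\eta>0$, choose $C_\eta>0$ and $A\in C_\eta\cC$ with $\|r-A\|_2\le\eta$. If $\langle G,r\rangle=1$, then $1\le C_\eta\|G\|_\square+\eta\|G\|_2$. Hence $\sqrt n\,\rho_n(u)\ge\min\{\sqrt n\,\eps/C_\eta,1/\eta\}$. Since $\eta$ is arbitrary, $\sqrt n\,\rho_n(u)$ is unbounded whenever $\sqrt n\,\eps$ is.

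(ii) If $\langle G,r\rangle=1$, then $\|G\|_\square\ge1/\gamma(u)$ and $\|G\|_2\ge1/\|r\|_2$.

(iii) Given $\eta>0$, fix $G\in\cH$ with $\langle G,r\rangle=1$ and $\|G\|_\square\le\eta$. Then $\rho_n(u)/\eps\le\eta+\|G\|_2/(\sqrt n\,\eps)$, which tends to $\eta$.
\end{proof}

\section{MIXTURE PROPORTION ESTIMATION WITH UNKNOWN INTERACTION}

Define
\[
\beta(k):=\eps k^{b-a},\qquad\sigma(k):=\max\{k^b/\sqrt n,\ k^{1+2b}/n\}.
\]
The two numbers in the definition of $k_*$ are the points where the decreasing function $\beta$ meets the two increasing terms of $\sigma$. If $\eps\ge n^{-1/2}$, it follows that
\begin{equation}\label{eq:cross}
k_*\ge1,\qquad\varphi_n/3\le\beta(k_*)=\sigma(k_*)\le\varphi_n .
\end{equation}
If $\eps<n^{-1/2}$, then $k_*<1$ and $n^{-1/2}\le\varphi_n\le3n^{-1/2}$.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We drop the index $j$. For a $k\times k$ matrix $M$, the function $G_M=\psi(x_1)^TM\psi(x_2)$ belongs to $\cH$, with $\|G_M\|_2=\|M\|_F$ and $\|G_M\|_\op=\|M\|_\op$. Each of the independent matrices $Z\in\{\tilde R,\hat R,\hat R'\}$ averages at least $n/3$ observations with density at most $B$. Hence
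\begin{equation}\label{eq:var}
\operatorname{Var}\langle M,Z\rangle\le3B\|M\|_F^2/n,\qquad E\|\tilde R\|_F^2\le\|R\|_F^2+3Bk^2/n .
\end{equation}
Let $\Gamma=E_N[\psi(X_1)\psi(X_2)^T]$. Lemma~\ref{lem:moment} gives $|\langle M,\Gamma\rangle|\le\eps\|M\|_\op$ for every $M$. Taking $M=\Gamma$ yields $\|\Gamma\|_F\le\eps$.

Put $W=\langle\tilde R,\hat R\rangle$ and $\Delta=\langle\tilde R,\hat R'-\kappa\hat R\rangle$. Their conditional means given $\tilde R$ are $\langle\tilde R,R\rangle$ and $(1-\kappa)\langle\tilde R,\Gamma\rangle$. The law of total variance and \eqref{eq:var} give
\begin{align*}
E[W]&=\|R\|_F^2,&\operatorname{Var}W&\lesssim\|R\|_F^2/n+k^2/n^2,\\
|E[\Delta]|&\le\eps\|R\|_\op,&\operatorname{Var}\Delta&\lesssim\|R\|_F^2/n+k^2/n^2+\eps^2/n .
\end{align*}
If $W\ge E[W]/2$, then $|\hat\kappa-\kappa|\le2|\Delta|/E[W]$. Otherwise, $|\hat\kappa-\kappa|\le1\le2|W-E[W]|/E[W]$. Taking expectations and using Assumption~\ref{asmp:rough}, we obtain
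\[
E|\hat\kappa-\kappa|\lesssim\frac{\eps\|R\|_\op+\|R\|_F/\sqrt n+k/n+\eps/\sqrt n}{\|R\|_F^2}
\lesssim\beta(k)+\sigma(k)+\frac{\eps k^{2b}}{\sqrt n}.
\]
If $k^{1+2b}\le n$, the last term is at most $\eps k^{b-1/2}\le\beta(k)$. Otherwise, \eqref{eq:upper} is trivial because its right-hand side exceeds $1$. This proves \eqref{eq:upper}.

For the stated level, $k_j\asymp\max\{1,k_*\}$. The bound is then $O(\varphi_n)$, by \eqref{eq:cross} when $\eps\ge n^{-1/2}$ and directly otherwise.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

The following lemma treats a single random level. The signs are present in the first sample under both hypotheses, and the question is whether they also appear in the second. We apply the second moment method \citep{is} to their posterior distribution.

\begin{lem}\label{lem:level}
Fix a level with $k$ cubes. Let $v,w\ge1/2$ be densities on $\cX^2$, and let $0<\lambda\le1/2$ and $0<t\le1$. Put $r_\omega=\lambda\sum_{I,I'}\omega_{II'}\,h_I\otimes h_{I'}$, where the $\omega_{II'}$ are independent uniform signs. Define
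\[
\mathbb Q_0=E_\omega\bigl[(v+r_\omega)^{\otimes n}\times w^{\otimes n}\bigr],\qquad
\mathbb Q_1=E_\omega\bigl[(v+r_\omega)^{\otimes n}\times(w+tr_\omega)^{\otimes n}\bigr].
\]
Then $\TV(\mathbb Q_0,\mathbb Q_1)\le3nt\lambda^2/k$.
\end{lem}

\begin{proof}
Index the $k^2$ cells $I\times I'$ by $q$. Each has volume $k^{-2}$. Let $Z$ be the first sample, which has the same law under $\mathbb Q_0$ and $\mathbb Q_1$. The likelihood of each observation in $Z$ depends only on the sign of its own cell. Hence the posterior $\pi_Z$ of $\omega$ is a product measure. Let $\mu_q=E[\omega_q\mid Z]$.

The mutual information $I(\omega;Z)$ is the expected divergence of $\pi_Z$ from the prior. We bound it below by Pinsker's inequality in each coordinate, and above by comparison with $v^{\otimes n}$:
\begin{equation}\label{eq:info}
\frac12\sum_qE[\mu_q^2]\le I(\omega;Z)\le E_\omega\KL\bigl((v+r_\omega)^{\otimes n}\,\|\,v^{\otimes n}\bigr)\le2n\lambda^2 .
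\end{equation}

Given $Z$, the second sample has law $w^{\otimes n}$ under $\mathbb Q_0$, and $M_Z=\int(w+tr_\omega)^{\otimes n}d\pi_Z(\omega)$ under $\mathbb Q_1$. Let $\omega,\omega'$ be independent draws from $\pi_Z$, and put
\[
\xi_q:=nt^2\lambda^2\int_q\frac1w\ \le\ \xi:=\frac{2nt^2\lambda^2}{k^2}.
\]
Since $\int r_\omega=0$, we have
\begin{align*}
1+\chi^2(M_Z\|w^{\otimes n})&=E_{\omega,\omega'}\Bigl(1+t^2\int\frac{r_\omega r_{\omega'}}{w}\Bigr)^n
\le E_{\omega,\omega'}\exp\Bigl(\sum_q\xi_q\omega_q\omega'_q\Bigr)\\
&=\prod_q\bigl(\cosh\xi_q+\mu_q^2\sinh\xi_q\bigr)
\le\exp\Bigl(\frac{k^2\xi^2}2+\xi\sum_q\mu_q^2\Bigr).
\end{align*}
The first inequality holds because the base of the $n$th power is nonnegative. The second uses $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$ for $x\ge0$. We take logarithms, average over $Z$, and apply \eqref{eq:info}:
\[
\KL(\mathbb Q_1\|\mathbb Q_0)\le\frac{k^2\xi^2}2+4n\lambda^2\xi=\frac{(2t^4+8t^2)n^2\lambda^4}{k^2}\le\frac{10\,t^2n^2\lambda^4}{k^2}.
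\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The densities.} Let $\lambda_j=\frac12(1-2^{-db})k_j^{-b}$, so that $\sum_{j\ge i}\lambda_j=k_i^{-b}/2$. For $k_j\times k_j$ sign matrices $\omega^{(j)}$, put
\[
r_j=\lambda_j\sum_{I,I'}\omega^{(j)}_{II'}\,h_I\otimes h_{I'},\qquad u=1+\sum_{j\ge0}r_j .
\]
Then $u$ is a density with values in $[1/2,3/2]$, and this remains true if any levels are removed or multiplied by a number in $[0,1]$. By orthogonality, $R_j=\lambda_j\omega^{(j)}/k_j$ and $\|R_j\|_F=\lambda_j\ge\ell k_j^{-b}$. Thus $u\in\cU_{a,b}$ provided that
\begin{equation}\label{eq:flat}
\|\omega^{(j)}\|_\op\le L_0\,k_j^{1-a}\qquad\text{for all }j.
\end{equation}
We use two kinds of sign matrices.

\textbf{Deterministic levels.} Let $\mathsf H=\mathbf 1\mathbf 1^T-2\,\mathrm{Id}$, of size $4\times4$. It is a symmetric sign matrix with $\mathsf H^2=4\,\mathrm{Id}$. Let $f$ be uniform on the vectors in $\{\pm1\}^4$ with an even number of negative entries. Then $E[ff^T]=\mathrm{Id}$. The vector $g=\mathsf Hf/2$ equals $f$ or $-f$, and $\mathsf H=2E[fg^T]$.

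At level $j$, let $m$ be the largest integer with $2^m\le k_j^a$. Since $a\le1/2$, the number $4^m$ divides $k_j$. Let $\omega^{(j)}$ be the Kronecker product of $m$ copies of $\mathsf H$ and the all-ones matrix of size $k_j/4^m$. Its operator norm is $k_j/2^m\le2k_j^{1-a}$. Kronecker products of independent copies of $(f,g)$ show that $\omega^{(j)}/2^m$ is an average of rank-one sign matrices. For any signs $f_I$, the function $\sum_If_Ih_I$ is centered and bounded by $1$. Hence
\begin{equation}\label{eq:hull}
r_j\in\lambda_j2^m\,\cC\subset k_j^{a-b}\,\cC .
\end{equation}
Using these matrices at all levels shows that $\cU_{a,b}$ is nonempty when $L_0\ge2$. (If $a<b$, the same construction gives $\gamma(u)\le\sum_jk_j^{a-b}<\infty$, as claimed in Section~\ref{sec:unknown}.) For $\eps<n^{-1/2}$, the theorem now follows from \eqref{eq:param}. From here on, $\eps\ge n^{-1/2}$.

\textbf{Random levels.} Let $J\ge0$ be the largest index with $k_J\le k_*$. We use the deterministic matrices for $j\le J$, and independent uniform signs for $j>J$. A $k\times k$ matrix of independent uniform signs has operator norm at most $C(2\sqrt k+s)$ with probability at least $1-2e^{-s^2}$, where $C$ is absolute \citep[Theorem~4.4.5]{ver}. Take $s=2\sqrt{k_j}$ and $L_0=\max\{2,4C\}$. Then \eqref{eq:flat} holds with probability at least $1-2\sum_{k\ge1}e^{-4k}>0.9$.

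\textbf{The two hypotheses.} Put
\[
c_2=\frac{1-2^{-d(a-b)}}8,\qquad t=c_2\,\beta(k_*)=c_2\,\sigma(k_*)\le\frac18,\qquad w_i=1+t\sum_{j\le i}r_j .
\]
For $J\le i\le\infty$, let $\bP_i$ be the joint law of $n$ observations from $u$ and $n$ observations from $w_i$, averaged over the random signs.

With $\kappa=t$, let $N$ be uniform. Then $U'$ has density $w_\infty$, and the data have law $\bP_\infty$.

The density $w_J$ is deterministic. By \eqref{eq:hull} and the choice of $c_2$,
\[
w_J-1\in\Bigl(t\sum_{j\le J}k_j^{a-b}\Bigr)\cC\subset(\eps/8)\,\cC .
\]
With $\kappa=0$, use the random $N$ that Lemma~\ref{lem:hide} provides for $w_J$, drawn independently of $u$. The law of the data is then within total variation $1/4$ of $\bP_J$. By Lemma~\ref{lem:test} and \eqref{eq:cross}, it remains to show that $\TV(\bP_J,\bP_\infty)\le1/4$.

\textbf{Bounding the distance.} First, condition on all the signs. Since $|w_\infty-w_i|\le tk_{i+1}^{-b}/2$ and $w_i\ge1/2$, inequality \eqref{eq:tv} and convexity of total variation give
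\begin{equation}\label{eq:tail}
\TV(\bP_i,\bP_\infty)\le t\sqrt n\,k_{i+1}^{-b}.
\end{equation}
In particular, $\TV(\bP_J,\bP_\infty)\le t\sqrt n\,k_*^{-b}$.

Second, fix $j>J$ and condition on the signs of all levels except $j$. Lemma~\ref{lem:level}, with $v=u-r_j$ and $w=w_{j-1}$, and convexity give
\[
\TV(\bP_{j-1},\bP_j)\le3nt\lambda_j^2/k_j\le\tfrac34\,nt\,k_j^{-1-2b}.
\]
By \eqref{eq:tail}, $\bP_i$ converges to $\bP_\infty$ in total variation. Summing over $j>J$ therefore yields $\TV(\bP_J,\bP_\infty)\le2nt\,k_*^{-1-2b}$.

The smaller of the two bounds is at most $2t/\sigma(k_*)=2c_2\le1/4$. This proves the lower bound. The last statement of the theorem follows from Theorem~\ref{thm:upper} and $\cN_\infty\subset\cN_2$.
\end{proof}

\section{EXAMPLE}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
The interaction of $u_\circ$ is $r=\sum_{m\in\mathbb Z^d\setminus\{0\}}v_m\cos(2\pi m\cdot(x_1-x_2))$, where $v_m$ is the Fourier transform of the indicator of the ball, evaluated at $m$. We use the classical bound $|v_m|\lesssim|m|^{-(d+1)/2}$ \citep[Chapter~VIII]{stein}. Let $\mathcal Fh$ be the Fourier transform of $h$ on $\mathbb R^d$. It is a product of $d$ factors, each with a simple zero at the origin. Hence $|\mathcal Fh(\xi)|\lesssim|\xi|^d$, and $\mathcal Fh(\xi)\ne0$ when all coordinates of $\xi$ are small and nonzero. Write $k=k_j$.

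\textbf{Operator norm.} Let $f=\sum_If_I\sqrt k\,h_I$ with $\sum_If_I^2=1$. Its Fourier coefficients are
\[
\hat f(m)=k^{-1/2}F(m)\,\mathcal Fh(2^{-j}m),
\]
where $F$ is the discrete Fourier transform of $(f_I)$. The frequencies with $|m|<2^{j-1}$ are distinct modulo $2^j$, so the sum of $|F(m)|^2$ over them is at most $k$. For such $m\ne0$,
\[
|v_m|\,|\mathcal Fh(2^{-j}m)|^2\lesssim|m|^{-(d+1)/2}(2^{-j}|m|)^{2d}\le2^{-j(d+1)/2}.
\]
For the other frequencies, $|v_m|\lesssim2^{-j(d+1)/2}$, and we use Parseval's identity. Thus $\sum_{m\ne0}|v_m||\hat f(m)|^2\lesssim2^{-j(d+1)/2}$. Since $R_j$ is symmetric,
\begin{equation}\label{eq:ballop}
\|R_j\|_\op\lesssim k^{-1/2-1/(2d)} .
\end{equation}

\textbf{Frobenius norm.} Put $T=2^j/4$. For $z\in\mathbb Z^d$, define
\[
\Psi(z)=\iint h(x)h(x')\,1\{|z+x-x'|\le T\}\,dx\,dx' .
\]
For large $j$, the offsets with $|z|\le3T/2$ are distinct modulo $2^j$ and involve no wrap-around on the torus. Each accounts for $k$ entries of $R_j$, all equal to $\Psi(z)/k$. We show that $|\Psi(z)|\gtrsim1$ for at least a constant times $T^{d-1}$ of these offsets. It then follows that
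\begin{equation}\label{eq:ballf}
\|R_j\|_F^2\gtrsim T^{d-1}/k\asymp k^{-1/d}.
\end{equation}

Fix a unit vector $e$ with rationally independent coordinates, and let
\[
\Phi(s)=\iint h(x)h(x')\,1\{e\cdot(x-x')\le s\}\,dx\,dx' .
\]
The signed measure $d\Phi$ has Fourier transform $\zeta\mapsto|\mathcal Fh(\zeta e)|^2$, which is not identically zero. Hence $\Phi(s_0)\ne0$ for some $s_0$. For independent uniform $x,x'$, the variable $e\cdot(x-x')$ has density at most $\sqrt d$. Put $\eta=|\Phi(s_0)|/(8\sqrt d)$. Then $|\Psi(z)|\ge|\Phi(s_0)|/2$ whenever
\begin{equation}\label{eq:plane}
\bigl|\,|z+y|-T-(e\cdot y-s_0)\bigr|\le2\eta\qquad\text{for all }y\in[-1,1]^d,
\end{equation}
because the two indicators differ only where $|e\cdot(x-x')-s_0|\le2\eta$.

Since $d\ge2$, the set $e\cdot\mathbb Z^d$ is dense in $\mathbb R$. Choose a finite $\Lambda\subset\mathbb Z^d$ such that every number of absolute value at most $|s_0|+\sqrt d$ is within $\eta$ of $e\cdot\Lambda$. Consider the lattice points $z_0$ with
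\[
\bigl||z_0|-T\bigr|\le\sqrt d,\qquad\bigl|z_0/|z_0|-e\bigr|\le\eta' .
\]
For a sufficiently small constant $\eta'>0$ and large $T$, each of them satisfies $\bigl||z_0+y|-|z_0|-e\cdot y\bigr|\le\eta$ on the bounded set $y\in\Lambda+[-1,1]^d$. Choose $z_1\in\Lambda$ with $|e\cdot z_1-(T-|z_0|-s_0)|\le\eta$. Then $z=z_0+z_1$ satisfies \eqref{eq:plane}, and $|z|\le3T/2$ for large $T$.

For large $T$, the unit cubes centered at the points $z_0$ cover the set
\[
\bigl\{x:\ ||x|-T|\le\sqrt d/2,\ \ |x/|x|-e|\le\eta'/2\bigr\},
\]
whose volume is of order $T^{d-1}$. Each $z$ arises from at most $|\Lambda|$ points $z_0$. This proves \eqref{eq:ballf}. Together, \eqref{eq:ballop} and \eqref{eq:ballf} give $u_\circ\in\cU_{1/2,\,1/(2d)}$.

\textbf{The rate for known $u_\circ$.} Apply the operator norm version of \eqref{eq:linear} to $G=\psi_j(x_1)^TR_j\psi_j(x_2)/\|R_j\|_F^2$. The risk on $\cN_2$ is at most a constant times
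\[
\eps\,k^{-\frac12+\frac1{2d}}+k^{\frac1{2d}}/\sqrt n .
\]
Taking $k\asymp\max\{1,n\eps^2\}$ gives the upper bound.

For the lower bound, \eqref{eq:param} covers the case $n\eps^2\le1$. Otherwise, put $M=(n\eps^2)^{1/d}$. Then
\[
\sum_{0<|m|\le M}|v_m|\lesssim M^{(d-1)/2},\qquad\sum_{|m|>M}v_m^2\lesssim1/M .
\]
Each function $\cos(2\pi m\cdot(x_1-x_2))$ is a sum of two products of functions bounded by $1$. Thus every $G\in\cH$ with $\langle G,r\rangle=1$ satisfies $1\lesssim M^{(d-1)/2}\|G\|_\square+M^{-1/2}\|G\|_2$. Hence
\[
\rho_n(u_\circ)\gtrsim\min\bigl\{\eps M^{-(d-1)/2},\ \sqrt{M/n}\bigr\}=\eps^{1/d}\,n^{-\frac{d-1}{2d}},
\]
and Theorem~\ref{thm:known} completes the proof.
\end{proof}

\end{document}
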